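\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nor}[1]{\left\|#1\right\|}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{\left|\!\left|\!\left|#1\right|\!\right|\!\right|}

\title[Sharp Uniform Gaussian Approximation of Random DNN]{Sharp Uniform Gaussian Approximation of Randomly Initialized Deep Neural Networks}
\author{Claude}
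\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F17, 60G15, 60B20, 68T07}
\keywords{Neural networks, functional central limit theorem, Wasserstein distance}

\begin{document}

\begin{abstract}
We bound the quadratic Wasserstein distance between a deep fully connected network with Gaussian parameters and its Gaussian limit, at all inputs simultaneously. For width $n$, input dimension $d$ and an activation of smoothness $s$, the rate in the supremum norm is $n^{-\min\{s/d,1/2\}}$ up to logarithms, and this exponent is optimal over each smoothness class. For ReLU networks of any depth and $d\ge4$, the distance in $L^2$ is exactly of order $n^{-3/(2d)}$. For a fixed finite input set we obtain the rate $1/n$ without any non-degeneracy assumption, with optimal dependence on the output size.
\end{abstract}

\maketitle

\section{Introduction}

Gaussian processes are a standard substitute for wide neural networks, both as priors in Bayesian learning and as a description of the state from which training starts. The substitution is made on large data sets, or on the whole input space, while actual networks have finite width. It is therefore natural to ask how wide a network must be in order to be close to a Gaussian process at all inputs at once.

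\subsection{Random neural networks}
The Gaussian limit was found by Neal \cite{Nea} for one hidden layer and extended to deep networks in \cite{Lee,Mat}. Consider a fully connected network $f^{(L)}:\R^{n_0}\to\R^{n_L}$ with $L\ge2$, hidden widths $n_1,\dots,n_{L-1}$, a Lipschitz activation $\sigma$, and independent centered Gaussian weights and biases with
\begin{equation}\label{eq:var}
\EE\big[(W^{(\ell)}_{ij})^2\big]=1/n_\ell,\qquad \EE\big[(b_i^{(\ell)})^2\big]=1.
\end{equation}
Let $G^{(L)}$ be its Gaussian limit and put $n_*=\min\{n_1,\dots,n_{L-1}\}$. Basteri and Trevisan \cite{BT} proved that, for a finite input set $\X$,
\begin{equation}\label{eq:BT}
\W_2\big(f^{(L)}[\X],G^{(L)}[\X]\big)\le C(\X)\sqrt{n_L}\sum_{\ell=1}^{L-1}\frac1{\sqrt{n_\ell}}.
\end{equation}
The constant $C(\X)$ involves the reciprocals of the smallest positive eigenvalues of the limiting covariance matrices. It is thus uncontrolled when the inputs are numerous or close to each other. In \cite[Section 5]{BT} this is identified as the obstacle to a bound between the two random functions.

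\subsection{Our contribution}
We remove the dependence on the input set and determine the rate that results. It depends on the smoothness of $\sigma$, measured as follows.
\begin{itemize}
\item For an integer $s\ge1$, $\sigma$ has \emph{order $s$} if $\sigma,\sigma',\dots,\sigma^{(s-1)}$ are Lipschitz. We set $[\sigma]_s=|\sigma(0)|+\sum_{j<s}\Lip(\sigma^{(j)})$.
\item $\sigma$ has \emph{order $3/2$} if it is Lipschitz and $\sigma''$ is a finite signed measure. We set $[\sigma]_{3/2}=|\sigma(0)|+\Lip(\sigma)+|\sigma''|(\R)$.
\end{itemize}
Every activation allowed in \eqref{eq:BT} has order $1$. ReLU and leaky ReLU have order $3/2$, while $\tanh$ and GELU have every order. We write $\W_{2,C^0}$ and $\W_{2,L^2}$ for the quadratic Wasserstein distances associated with the supremum norm and the $L^2$ norm on the cube $Q=[-1,1]^{n_0}$. Our main result is the following; Theorem~\ref{thm:precise} is a more general version.

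\begin{theorem}\label{thm:main}
Assume \eqref{eq:var}, let $\sigma$ have order $s$, and put $\gamma=\min\{s/n_0,1/2\}$. Then
\begin{equation}\label{eq:main-sup}
\W_{2,C^0}\big(f^{(L)},G^{(L)}\big)\le C\sqrt{n_L}\;n_*^{-\gamma}\log^\kappa(en_*).
\end{equation}
If $n_0>2s$, then also
\begin{equation}\label{eq:main-L2}
\W_{2,L^2}\big(f^{(L)},G^{(L)}\big)\le C\sqrt{n_L}\;n_*^{-s/n_0}.
\end{equation}
The constants $C,\kappa$ depend only on $n_0$, $L$, $s$ and an upper bound for $[\sigma]_s$.
\end{theorem}

In particular, for any $k$ inputs in $Q$, the left hand side of \eqref{eq:BT} is at most $\sqrt k$ times the right hand side of \eqref{eq:main-sup}. For smooth activations the exponent $1/2$ of \eqref{eq:BT} survives in the supremum norm. For rough ones the loss with the dimension is unavoidable.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:var}.
\begin{enumerate}
\item If $\sigma$ is ReLU, there is $c=c(n_0,L)>0$ such that, for all widths,
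\[
\W_{2,L^2}\big(f^{(L)},G^{(L)}\big)\ge c\sqrt{n_L}\;n_1^{-3/(2n_0)}.
\]
\item Let $L=2$. For every order $s$ and every $n_0$ there are $c,C,\kappa>0$ such that, for all large $n_1$,
\[
\sup_{[\sigma]_s\le C}\W_{2,L^2}\big(f^{(2)},G^{(2)}\big)\ge c\sqrt{n_2}\,\max\big\{n_1^{-s/n_0},\,n_1^{-1/2}\log^{-\kappa}n_1\big\}.
\]
\end{enumerate}
\end{theorem}

Thus the exponent $\gamma$ in Theorem~\ref{thm:main} cannot be increased for any $s$ and $n_0$. Moreover, for a ReLU network of any depth, with all hidden widths equal to $n$ and $n_0\ge4$,
\[
\W_{2,L^2}\big(f^{(L)},G^{(L)}\big)\asymp\sqrt{n_L}\;n^{-3/(2n_0)}.
\]

If the constant is allowed to depend on $\X$, then \eqref{eq:BT} can be improved under its original hypotheses.

\begin{theorem}\label{thm:finite}
Assume \eqref{eq:var}, let $\sigma$ be Lipschitz, let $\X\subseteq\R^{n_0}$ be any finite set, and put $\varepsilon=\sum_{\ell=1}^{L-1}1/n_\ell$. Then
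\[
\W_2\big(f^{(L)}[\X],G^{(L)}[\X]\big)\le C(\sigma,\X,L)\min\big\{n_L\varepsilon,\sqrt{n_L\varepsilon}\big\}.
\]
\end{theorem}

The joint dependence on $n_L$ and $\varepsilon$ is optimal, by Remark~\ref{rem:output}.

\subsection{Related literature}
The induction over layers, with its splitting into two terms, is that of \cite{BT}. The main new ingredient is Lemma~\ref{lem:root}, an estimate for the square root of an empirical covariance matrix that involves neither its eigenvalues nor its size.

For shallow networks on the sphere, functional rates were obtained by Eldan, Mikulincer and Schramm \cite{EMS} and improved by Klukowski \cite{Klu}. The latter has the rate $n^{-3/(4n_0-2)}$ for ReLU, with a slightly different law for the weights. Wiederhold, Ayday and Ghoshdastidar \cite{WAG} recently reached $n^{-1/2}$ in the supremum norm, for one hidden layer and polynomial activations.

For deep networks the closest result is due to Favaro, Hanin, Marinucci, Nourdin and Peccati \cite{FHMNP}. For smooth activations they obtain $n^{-1/8}$ in supremum norms, including derivatives, where \eqref{eq:main-sup} gives $n^{-1/2}$ up to logarithms for the function itself. They also obtain $n^{-1/8}$ in Sobolev norms under a summability condition on the spectrum of the limiting covariance. By Theorem~\ref{thm:lower}, such a rate cannot hold for ReLU when $n_0>12$. For Lipschitz activations and more general weights, Balasubramanian, Goldstein, Ross and Salim \cite{BGRS} bound the distance of order one in the supremum norm on the sphere. For one hidden layer their exponent is arbitrarily close to $1/(8n_0-2)$, see \cite[Table 1]{WAG}. Guth, M\'enard, Rochette and Mallat \cite{GMRM} study the related alignment of random features. For eigenvalues $O(j^{-\alpha})$ they bound the Bures--Wasserstein distance between empirical and limiting kernels with exponent $(\alpha-1)/(8\alpha-4)<1/8$. We know of no earlier matching lower bounds in function space.

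For finite input sets, the rate $1/n$ was proved in \cite{FHMNP} for one input, and by Trevisan \cite{Tre} and Celli and Peccati \cite{CP} for several. These results assume that the limiting covariances are invertible. The degenerate case is discussed in \cite[Remarks 1 and 11]{CP}, for smooth $\sigma$ and with a Gaussian law that depends on the width. Our proof of Theorem~\ref{thm:finite} uses the entropic strategy of \cite{CP}. What it adds is the removal of invertibility and the sharp dependence on $n_L$.

\subsection{Extensions and future work}
We have not optimized the logarithms, nor tracked the dependence of the constants on depth and dimension. For ReLU with $n_0\le2$ our upper and lower bounds do not match. The second part of Theorem~\ref{thm:lower} concerns the worst activation in a class, so a given smooth activation might have a functional rate faster than $n^{-1/2}$. It would also be interesting to obtain uniform versions of the recent results for non-Gaussian weights \cite{Cel,GKR} and for tensor programs \cite{AMT}.

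\subsection{Structure of the paper}
Section~\ref{sec:notation} fixes notation and lists the known inequalities we use. Section~\ref{sec:proof} derives the main result from two lemmas, which are proved in Sections~\ref{sec:root} and~\ref{sec:reg}. Theorem~\ref{thm:finite} is proved in Section~\ref{sec:finite} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\section{Notation}\label{sec:notation}

The positive constants $c,C,\kappa$ may change from line to line. They never depend on $n_1,\dots,n_L$ or on the exponents $p,q$. We write $|\cdot|$ for Euclidean norms, $v\otimes v=vv^\top$, and $\Delta_hv(x)=v(x+h)-v(x)$.

The Schatten norm $\nor A_{S_p}$ is the $\ell^p$ norm of the singular values of $A$. For $p\ge2$, the map that keeps the upper triangular part of a matrix has norm at most $Cp$ on $S_p$, with $C$ universal \cite[Chapter III]{GK}. For positive semidefinite $A,B$ and $p\ge2$, the Birman--Koplienko--Solomyak inequality \cite[Section X.1]{Bha} reads
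\begin{equation}\label{eq:BKS}
\big\|\sqrt A-\sqrt B\big\|_{S_p}\le\nor{A-B}_{S_{p/2}}^{1/2}.
\end{equation}

\subsection{Random variables and Gaussian processes}
Let $p\ge2$. We write $\nor Y_p=(\EE|Y|^p)^{1/p}$ for random vectors and $\tn A_p=(\EE\nor A_{S_p}^p)^{1/p}$ for random matrices. The centered Gaussian law with covariance $K$ is $\mathcal N(K)$. We use freely that $\nor Y_p^2\le\sum_j\nor{Y_j}_p^2$, and that $\nor Y_p\le\sqrt p\,\nor Y_2$ when $Y$ is centered Gaussian. For i.i.d.\ centered real variables, Rosenthal's inequality \cite{JSZ} gives
\begin{equation}\label{eq:ros}
\Big\|n^{-1/2}\sum_{i=1}^nY_i\Big\|_p\le Cp\big(\nor{Y_1}_2+n^{1/p-1/2}\nor{Y_1}_p\big).
\end{equation}
Let $\EE_i$ be the conditional expectations of a filtration. For symmetric matrix martingale differences $d_i$ and arbitrary symmetric random matrices $D_i$, the noncommutative Burkholder--Gundy and Stein inequalities \cite{PX} state that
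\begin{align}
\tn{\textstyle\sum_id_i}_p&\le Cp\,\tn{(\textstyle\sum_id_i^2)^{1/2}}_p,\label{eq:BG}\\
\tn{(\textstyle\sum_i(\EE_iD_i)^2)^{1/2}}_p&\le Cp\,\tn{(\textstyle\sum_iD_i^2)^{1/2}}_p.\label{eq:stein}
\end{align}
Here $C$ is universal; see \cite{Ran,JX} for the linear growth in $p$.

\subsection{Wasserstein distance}
Let $Q=[-1,1]^d$. For continuous random fields $F,F'$ on $Q$ with values in a Euclidean space, and $E=L^p(Q)$ or $C^0(Q)$, we set
\[
\W_{p,E}(F,F')=\inf\big(\EE\nor{F-F'}_E^p\big)^{1/p},
\]
the infimum being over all couplings. For random vectors, $\W_2$ is defined likewise with the Euclidean norm. These distances satisfy the triangle inequality, and do not increase when the same independent variable is added to both arguments. If $Z$ is a standard Gaussian vector and the law of $Y$ has density $\varrho$ with respect to that of $Z$, Talagrand's inequality \cite{Tal} gives
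\begin{equation}\label{eq:tal}
\W_2^2(Y,Z)\le2\,\EE[\varrho(Z)\log\varrho(Z)]\le2\big(\EE[\varrho(Z)^2]-1\big).
\end{equation}

\subsection{Deep Neural Networks}
We parametrize the inputs by a smooth map $\iota:\R^d\to\R^{n_0}$. For $x\in\R^d$, with $\sigma$ acting componentwise, let
\[
f^{(1)}(x)=W^{(0)}\iota(x)+b^{(0)},\qquad f^{(\ell+1)}(x)=W^{(\ell)}\sigma(f^{(\ell)}(x))+b^{(\ell)}.
\]
The entries of $W^{(\ell)}\in\R^{n_{\ell+1}\times n_\ell}$ and $b^{(\ell)}\in\R^{n_{\ell+1}}$ are independent centered Gaussians, with variances $c_w^{(\ell)}/n_\ell>0$ and $c_b^{(\ell)}\ge0$. The setting of the introduction is $d=n_0$, $\iota(x)=x$ and $c_w^{(\ell)}=c_b^{(\ell)}=1$.

\subsection{Neural Network Gaussian Processes}
The field $G^{(\ell)}$ has $n_\ell$ independent centered Gaussian coordinates $G_i^{(\ell)}$ with covariance $K^{(\ell)}$, where
\begin{align*}
K^{(1)}(x,y)&=c_w^{(0)}\,\iota(x)\cdot\iota(y)/n_0+c_b^{(0)},\\
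K^{(\ell+1)}(x,y)&=c_w^{(\ell)}\,\EE\big[\sigma(G_1^{(\ell)}(x))\,\sigma(G_1^{(\ell)}(y))\big]+c_b^{(\ell)}.
\end{align*}
Equivalently, the two Hilbert space valued maps
\begin{equation}\label{eq:iso}
x\mapsto G_1^{(\ell+1)}(x)\in L^2(\PP),\qquad x\mapsto\Big(\sqrt{c_w^{(\ell)}}\,\sigma(G_1^{(\ell)}(x)),\sqrt{c_b^{(\ell)}}\Big)\in L^2(\PP)\oplus\R
\end{equation}
differ by a linear isometry. By induction they are locally Lipschitz, so each $G^{(\ell)}$ has a version with continuous paths, which we always use.

\section{Proof of Main Result}\label{sec:proof}

Let $\sigma$ have order $s$. When $s=3/2$, assume also that
\begin{equation}\label{eq:pos}
K^{(\ell)}(x,x)>0\qquad\text{for all }x\in\R^d\text{ and }1\le\ell\le L-1.
\end{equation}
This is automatic if the biases have positive variances. For ReLU it also holds without biases, provided that $\iota$ never vanishes.

\begin{theorem}\label{thm:precise}
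Let $\gamma=\min\{s/d,1/2\}$. Put $\lambda(n)=1$ if $d>2s$, and $\lambda(n)=\log(en)$ otherwise. Then, for all $p\ge2$ and $1\le\ell\le L$,
\begin{equation}\label{eq:ind}
\W_{p,L^p}\big(f^{(\ell)},G^{(\ell)}\big)\le Cp^\kappa\sqrt{n_\ell}\,\sum_{i=1}^{\ell-1}\lambda(n_i)^\kappa\,n_i^{-\gamma}.
\end{equation}
Moreover,
\begin{equation}\label{eq:sup}
\W_{2,C^0}\big(f^{(L)},G^{(L)}\big)\le C\sqrt{n_L}\;n_*^{-\gamma}\log^\kappa(en_*).
\end{equation}
The constants depend only on $d,L,s,\iota$, the variances, an upper bound for $[\sigma]_s$ and, if $s=3/2$, lower bounds in \eqref{eq:pos} on compact sets.
\end{theorem}

Theorem~\ref{thm:main} is a special case, since $K^{(\ell)}(x,x)\ge1$ under \eqref{eq:var}.

\begin{remark}
Taking $\iota(x)=Rx$ covers any bounded input set. In general the exponent depends only on the intrinsic dimension $d$ of the inputs. For example, spherical coordinates give, for ReLU on the unit sphere of $\R^{n_0}$ with $n_0\ge5$, the rate $n_*^{-3/(2n_0-2)}$ in $L^2$ of the surface measure.
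\end{remark}

We prove \eqref{eq:ind} by induction on $\ell$.

\medskip\noindent\emph{Base case.} The fields $f^{(1)}$ and $G^{(1)}$ are centered Gaussian with the same covariance.

\medskip\noindent\emph{Induction step.} Let $1\le\ell\le L-1$. Take any coupling of $f^{(\ell)}$ and $G^{(\ell)}$, independent of $W^{(\ell)}$ and $b^{(\ell)}$, and set $g=W^{(\ell)}\sigma(G^{(\ell)})+b^{(\ell)}$. We bound the distances from $g$ to $f^{(\ell+1)}$ and to $G^{(\ell+1)}$.

\medskip\noindent\emph{First term.} Given $f^{(\ell)}$ and $G^{(\ell)}$, each coordinate of $f^{(\ell+1)}(x)-g(x)$ is centered Gaussian, with variance at most $c_w^{(\ell)}\Lip(\sigma)^2|f^{(\ell)}(x)-G^{(\ell)}(x)|^2/n_\ell$. Taking $p$-th moments, integrating over $Q$ and optimizing the coupling, we get
\begin{equation}\label{eq:first}
\W_{p,L^p}\big(f^{(\ell+1)},g\big)\le C\sqrt{p\,n_{\ell+1}/n_\ell}\;\W_{p,L^p}\big(f^{(\ell)},G^{(\ell)}\big).
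\end{equation}

\medskip\noindent\emph{Second term.} Writing $\lambda=\lambda(n_\ell)$, we claim that
\begin{equation}\label{eq:second}
\W_{p,L^p}\big(g,G^{(\ell+1)}\big)\le C(p\lambda)^\kappa\sqrt{n_{\ell+1}}\;n_\ell^{-\gamma}.
\end{equation}
We need two lemmas, whose proofs are postponed.

\begin{lemma}\label{lem:root}
Let $p\ge2$ and let $Y_1,\dots,Y_n$ be i.i.d.\ vectors with finite $p$-th moment in a finite-dimensional Euclidean space. Put $M_n=\frac1n\sum_iY_i\otimes Y_i$ and $M=\EE M_n$. Then, with a universal constant $C$,
\[
\tn{\sqrt{M_n}-\sqrt M}_p\le Cp^3\,n^{1/p-1/2}\nor{Y_1}_p.
\]
\end{lemma}

\begin{lemma}\label{lem:reg}
Let $m=\lceil s\rceil$, $\chi\in C_c^\infty(\R^d)$, $1\le\ell\le L-1$ and $X=\chi\,\sigma(G_1^{(\ell)})$. For all $x,h\in\R^d$ and $p\ge2$,
\[
\nor{X(x)}_p\le C\sqrt p,\qquad\nor{\Delta_h^mX(x)}_2\le C|h|^s,\qquad\big\|\nor{\Delta_h^mX}_{L^2(\R^d)}\big\|_p\le Cp^\kappa|h|^s.
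\]
The constants depend on $\chi$ and on the quantities listed in Theorem~\ref{thm:precise}.
\end{lemma}

Fix $\chi$ equal to $1$ on $Q$ and supported in $(-2,2)^d$. We regard $X$ and its independent copies $X_i=\chi\,\sigma(G_i^{(\ell)})$ as fields on the torus $\R^d/2\pi\Z^d$, with normalized Lebesgue measure. Put $t=\gamma d=\min\{s,d/2\}$. The bounds of Lemma~\ref{lem:reg} hold on the torus with $t$ in place of $s$. Indeed, this is clear for $|h|\le1/m$, and for larger $h$ they follow from the first bound.

For $j=1,\dots,n_{\ell+1}$, let
\[
F_j=n_\ell^{-1/2}\sum_{i=1}^{n_\ell}\zeta_{ji}X_i,
\]
where the $\zeta_{ji}$ are independent standard Gaussians, independent of the $X_i$. Let $\Gamma_j$ be independent centered Gaussian fields with covariance $\EE[X(x)X(y)]$. On $Q$, the laws of $g$ and $G^{(\ell+1)}$ are obtained from those of $F$ and $\Gamma$ by multiplying by $(c_w^{(\ell)})^{1/2}$ and adding an independent bias. It is therefore enough to bound $\W_{p,L^p}(F,\Gamma)$.

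\smallskip\emph{Frequency cutoff.} Fix a real Schwartz function $\varphi$ on $\R^d$ with integral $1$ and Fourier transform supported in the unit ball. For $N\ge1$ define
\[
P_Nv=v-(-1)^m\int_{\R^d}\big(\Delta_{h/N}^mv\big)\,\varphi(h)\,dh.
\]
This is a linear combination of the functions $\int v(\cdot+jh/N)\varphi(h)\,dh$ with $1\le j\le m$. Hence it only contains frequencies $\xi\in\Z^d$ with $|\xi|\le N$. By Minkowski's inequality, the remainder $R_N=X-P_NX$ satisfies, for all $q\ge2$,
\begin{equation}\label{eq:rem}
\nor{R_N(x)}_q\le C\sqrt q,\qquad\nor{R_N(x)}_2\le CN^{-t},\qquad\big\|\nor{R_N}_{L^2}\big\|_q\le Cq^\kappa N^{-t}.
\end{equation}

From now on $N=2^J$, where $N^d\le n_\ell<(2N)^d$, and $r=(t+d/2)/2$. We choose conjugate exponents $a,b\in(1,\infty)$ as follows, and put $q=pb$.
\begin{itemize}
\item If $d>2s$, then $t<r<d/2$, and we fix $a>1$ with $2ra<d$.
\item Otherwise $t=r=d/2$, and we take $b=1+\lambda$, so that $n_\ell^{1/b}\le e$.
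\end{itemize}
In the first case $1/q\le1/(2b)<1/2-t/d$. Thus in both cases
\begin{equation}\label{eq:q}
q\le Cp\lambda,\qquad n_\ell^{1/q-1/2}\le CN^{-t}.
\end{equation}

\smallskip\emph{High frequencies.} The variable $(\Gamma_j-P_N\Gamma_j)(x)$ is centered Gaussian with variance $\nor{R_N(x)}_2^2$. To $(F_j-P_NF_j)(x)$ we apply \eqref{eq:ros} with the exponent $q\ge p$. Using \eqref{eq:rem} and \eqref{eq:q}, we obtain
\begin{equation}\label{eq:high}
\nor{(\Gamma_j-P_N\Gamma_j)(x)}_p+\nor{(F_j-P_NF_j)(x)}_p\le Cq^2N^{-t}.
\end{equation}

\smallskip\emph{Low frequencies.} Let $H$ be the space of real trigonometric polynomials with frequencies $|\xi|\le N$, with the Euclidean norm
\[
|v|_H^2=\sum_\xi(1+|\xi|)^{2r}|\hat v(\xi)|^2.
\]
Writing $P_NX=P_1X+\sum_{j=1}^J(P_{2^j}X-P_{2^{j-1}}X)$ and using \eqref{eq:rem}, we find
\[
\big\||P_NX|_H\big\|_q\le Cq^\kappa\sum_{j=0}^J2^{j(r-t)}\le Cq^\kappa\lambda N^{r-t}.
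\]
Apply Lemma~\ref{lem:root} in $H$, with $Y_i=P_NX_i$ and $n=n_\ell$. For $S=\sqrt{M_{n_\ell}}-\sqrt M$ it gives
\begin{equation}\label{eq:S}
\tn S_q\le Cq^\kappa\lambda\,N^{d/q-d/2+r-t}.
\end{equation}
Let $Z_j$ be independent standard Gaussian vectors in $H$, independent of the $X_i$. Then $P_NF$ has the law of $(\sqrt{M_{n_\ell}}Z_j)_j$, and $P_N\Gamma$ has the law of $(\sqrt MZ_j)_j$. It remains to estimate the differences $SZ_j$.

Let $k_x\in H$ represent evaluation at $x$, and let $T=\int k_x\otimes k_x\,dx$. Since $\ang{v,Tv}_H=\nor v_{L^2}^2$, the eigenvalues of $T$ are $(1+|\xi|)^{-2r}$ for $|\xi|\le N$. By translation invariance $|k_x|_H^2=\tr T$ for every $x$. In both cases above,
\[
\tr T\le C\lambda N^{d-2r},\qquad\nor T_{S_a}\le C\lambda N^{d-2r-d/b}.
\]
(In the second case use $\nor T_{S_a}\le\tr T$ and $N^{d/b}\le e$.) Jensen's inequality in an eigenbasis of $S$ gives $|Sk_x|_H^p\le|k_x|_H^{p-2}\ang{k_x,|S|^pk_x}_H$, where $|S|=\sqrt{S^2}$. By H\"older's inequality for Schatten norms,
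\[
\int|Sk_x|_H^p\,dx\le(\tr T)^{p/2-1}\tr(|S|^pT)\le(\tr T)^{p/2-1}\nor T_{S_a}\nor S_{S_q}^p.
\]
Given $S$, the variable $(SZ_j)(x)=\ang{Z_j,Sk_x}_H$ is centered Gaussian with variance $|Sk_x|_H^2$. Hence, by \eqref{eq:S},
\begin{equation}\label{eq:low}
\Big(\EE\int|(SZ_j)(x)|^p\,dx\Big)^{1/p}\le C\sqrt{p\lambda}\;N^{d/2-r-d/q}\tn S_q\le C(p\lambda)^\kappa N^{-t}.
\end{equation}
Now apply the triangle inequality along $F$, $P_NF$, $P_N\Gamma$, $\Gamma$. Collecting the $n_{\ell+1}$ coordinates in \eqref{eq:high} and \eqref{eq:low}, and using $N^{-t}\le Cn_\ell^{-\gamma}$, we get \eqref{eq:second}.

\medskip\noindent\emph{Conclusion.} Adding \eqref{eq:first} and \eqref{eq:second} completes the induction and proves \eqref{eq:ind}.

To prove \eqref{eq:sup}, take $p=2d\log(en_*)$. Let $v=f^{(L)}-G^{(L)}$ in a coupling that achieves \eqref{eq:ind} up to a factor $2$. Conditioning layer by layer as for \eqref{eq:first} gives
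\[
\big\|f^{(L)}(x)-f^{(L)}(y)\big\|_p\le Cp^{L/2}\sqrt{n_L}\,|x-y|\qquad(x,y\in Q).
\]
The same holds for $G^{(L)}$, by \eqref{eq:iso}. Passing to weak limits of difference quotients, we get $(\EE\nor{\nabla v}_{L^p(Q)}^p)^{1/p}\le Cp^{L/2}\sqrt{n_L}$. Since $p\ge2d$, Morrey's inequality for $|v|$ on subcubes of side $\delta\le1$ gives
\[
\nor v_{C^0(Q)}\le C(d)\,\delta^{-d/p}\big(\nor v_{L^p(Q)}+\delta\nor{\nabla v}_{L^p(Q)}\big).
\]
For $\delta=1/n_*$ we have $\delta^{-d/p}\le e$, and \eqref{eq:sup} follows. \qed

\section{Proof of Lemma \ref{lem:root}}\label{sec:root}

Put $A=\sum_iY_i\otimes Y_i$. We must show that
\begin{equation}\label{eq:goal}
\tn{\sqrt A-\sqrt{\EE A}}_p\le Cp^3\Big(\sum_i\EE|Y_i|^p\Big)^{1/p}.
\end{equation}

\noindent\emph{A Schur multiplier.} For $\alpha_j>0$, $\beta_k\ge0$ and any rectangular matrix $B$,
\begin{equation}\label{eq:schur}
\Big\|\Big(\frac{\alpha_j}{\alpha_j+\beta_k}B_{jk}\Big)_{j,k}\Big\|_{S_p}\le Cp\nor B_{S_p}.
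\end{equation}
Bounds of this kind go back to Davies \cite{Dav}; we recall a proof. By continuity we may assume that all the $\alpha_j,\beta_k$ are positive and distinct. With $\psi(y)=2/(1+e^{|y|})$,
\[
\frac{2\alpha}{\alpha+\beta}=1+\operatorname{sgn}(\alpha-\beta)\big(1-\psi(\log\alpha-\log\beta)\big).
\]
By P\'olya's criterion $\psi$ is a characteristic function. Entrywise multiplication by $\psi(\log\alpha_j-\log\beta_k)$ is thus an average of maps $B\mapsto UBV$ with $U,V$ diagonal unitary, and so it is a contraction of $S_p$. Next, embed $B$ in a square matrix indexed by all the $\alpha_j,\beta_k$ in increasing order. Multiplication by $\operatorname{sgn}(\alpha_j-\beta_k)$ becomes a difference of two triangular truncations, so it has norm at most $Cp$. This proves \eqref{eq:schur}.

\medskip\noindent\emph{Removing one vector.} Let $A_i=A-Y_i\otimes Y_i$ and $D_i=\sqrt A-\sqrt{A_i}$. We claim the deterministic inequality
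\begin{equation}\label{eq:loo}
\Big\|\Big(\sum_iD_i^2\Big)^{1/2}\Big\|_{S_p}\le Cp\Big(\sum_i|Y_i|^p\Big)^{1/p}.
\end{equation}
Restricting to the span of the $Y_i$, we may assume that $A$ is invertible. Put $u_i=A^{-1/2}Y_i$. Let $(v_{ik})_k$ be an orthonormal eigenbasis of $\sqrt{A_i}$, with eigenvalues $\beta_{ik}$. Applying the identity $\sqrt A\,D_i+D_i\sqrt{A_i}=Y_i\otimes Y_i$ to $v_{ik}$ yields
\[
D_iv_{ik}=\sqrt A\,\big(\sqrt A+\beta_{ik}\Id\big)^{-1}\ang{Y_i,v_{ik}}\,u_i.
\]
Let $B'$ and $B$ be the matrices whose columns, indexed by $(i,k)$, are $D_iv_{ik}$ and $\ang{Y_i,v_{ik}}u_i$ respectively. In an eigenbasis of $\sqrt A$, the matrix $B'$ is obtained from $B$ by a multiplier as in \eqref{eq:schur}. Hence $\nor{B'}_{S_p}\le Cp\nor B_{S_p}$. Moreover
\[
B'B'^\top=\sum_iD_i^2,\qquad BB^\top=\sum_i|Y_i|^2\,u_i\otimes u_i.
\]
The matrix $U$ with columns $u_i$ satisfies $UU^\top=\Id$. Therefore
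\[
\nor B_{S_p}=\nor{U\operatorname{diag}(|Y_i|)}_{S_p}\le\Big(\sum_i|Y_i|^p\Big)^{1/p},
\]
and \eqref{eq:loo} follows.

\medskip\noindent\emph{Fluctuation.} Let $\EE_i$ denote conditioning on $Y_1,\dots,Y_i$, and let $R=\EE\sqrt A$. Since $A_i$ does not involve $Y_i$, independence gives $\EE_i\sqrt{A_i}=\EE_{i-1}\sqrt{A_i}$. The martingale decomposition of $\sqrt A$ is thus
\[
\sqrt A-R=\sum_i(\EE_iD_i-\EE_{i-1}D_i).
\]
The square function norm in \eqref{eq:BG} is the norm of the block row $(d_1,\dots,d_n)$, so it obeys the triangle inequality. We apply \eqref{eq:BG}, then \eqref{eq:stein} for both $(\EE_i)$ and $(\EE_{i-1})$, and finally \eqref{eq:loo}. This gives
\[
\tn{\sqrt A-R}_p\le Cp^3\Big(\sum_i\EE|Y_i|^p\Big)^{1/p}.
\]

\medskip\noindent\emph{Bias.} The matrix $R$ is positive semidefinite and $\EE A-R^2=\EE[(\sqrt A-R)^2]$. By \eqref{eq:BKS} and Jensen's inequality,
\[
\big\|\sqrt{\EE A}-R\big\|_{S_p}\le\big\|\EE[(\sqrt A-R)^2]\big\|_{S_{p/2}}^{1/2}\le\tn{\sqrt A-R}_p.
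\]
The last two estimates prove \eqref{eq:goal}. \qed

\section{Proof of Lemma \ref{lem:reg}}\label{sec:reg}

Write $G=G_1^{(\ell)}$ and $u=\sigma(G)$. Since $\sigma$ is Lipschitz, we have $\nor{u(x)}_p\le C\sqrt p$ and $\nor{\Delta_hu(x)}_p\le C\sqrt p\,|h|$, locally uniformly. This gives the first bound of the lemma, and hence the other two for $|h|\ge1$. We assume from now on that $0<|h|\le1$.

\medskip\noindent\emph{Integer order.} We show by induction on $\ell$ that $x\mapsto G(x)\in L^2(\PP)$ has locally bounded weak derivatives up to order $s$. This is clear for $\ell=1$. Suppose that it holds for $\ell$. The derivatives are Gaussian, so the paths of $G$ lie in $W^{s,p}_{\rm loc}$ for every finite $p$. By the chain rule, so do those of $u$, and almost everywhere
\[
|\partial^\alpha u|\le C\Big(1+\sum_{|\beta|\le s}|\partial^\beta G|\Big)^s\qquad(|\alpha|\le s).
\]
Thus $\nor{\partial^\alpha u(x)}_p\le Cp^{s/2}$ locally, and by \eqref{eq:iso} the induction continues. Writing $\Delta_h^sX$ as an average of translates of $(h\cdot\nabla)^sX$, we get $\nor{\Delta_h^sX(x)}_p\le Cp^{s/2}|h|^s$ for almost every $x$, and then for every $x$ by continuity. Both remaining bounds follow, the last one by Minkowski's inequality.

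\medskip\noindent\emph{Order $3/2$.} The map $v\mapsto v^+$ preserves $L^2$-Sobolev regularity of order less than $3/2$ \cite{BM}, and the value $3/2$ also appears in the spectrum of deep ReLU kernels on the sphere \cite{BB}. We need an estimate at this endpoint with all moments, and for this we use the randomness of $G$.

The induction hypothesis is now that $x\mapsto G(x)\in L^2(\PP)$ is locally of class $C^{1,1/2}$, which is clear for $\ell=1$. Fix a ball $B$. By Dudley's bound and Gaussian concentration \cite[Chapters 1--2]{AT}, the paths of $G$ are $C^1$ and, for $j\ge1$ and $q\ge2$,
\[
\Big\|\sup_{x,y\in B,\ |x-y|\le2^{-j}}|\nabla G(x)-\nabla G(y)|\Big\|_q\le C\sqrt{jq}\;2^{-j/2}.
\]
Summing over $j$, we see that $\Theta_\alpha=1+\nor{\nabla G}_{C^{0,\alpha}(B)}$ satisfies
\begin{equation}\label{eq:holder}
\nor{\Theta_\alpha}_q\le C\sqrt q\,(1/2-\alpha)^{-3/2}\qquad(1/3\le\alpha<1/2).
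\end{equation}

Put $\delta=|h|$, and let $D$ be the derivative of $G$ in the direction $h/\delta$. The variables $r_\pm(x)=G(x\pm h)-G(x)\mp\delta D(x)$ are centered Gaussian, with standard deviation at most $C\delta^{3/2}$ on $B$. We have
\[
\sigma(z+y)-2\sigma(z)+\sigma(z-y)=\int(|y|-|z-\tau|)^+\,\sigma''(d\tau).
\]
Therefore, with $V_\tau=|D|\,\mathbf 1\{|G-\tau|\le\delta|D|\}$,
\begin{equation}\label{eq:kink}
|\Delta_h^2u(x-h)|\le\Lip(\sigma)\big(|r_+(x)|+|r_-(x)|\big)+\delta\int V_\tau(x)\,|\sigma''|(d\tau).
\end{equation}
We claim that, uniformly in $\tau\in\R$, $x\in B$ and $p\ge2$,
\begin{equation}\label{eq:V}
\EE[V_\tau(x)^2]\le C\delta,\qquad\Big\|\int_BV_\tau^2\,dx\Big\|_p\le Cp^\kappa\delta.
\end{equation}
For $a\in\{2^j:j\in\Z\}$ let
\[
z_a=a^2\,\mathbf 1\{a<|D|\le2a,\ |G-\tau|\le2\delta a\},\qquad I_a=\int_Bz_a\,dx,
\]
so that $V_\tau^2\le4\sum_az_a$. By \eqref{eq:pos} and continuity, the variance of $G(x)$ is bounded above and below on $B$. If $\pi_x$ denotes the density of $G(x)$, Gaussian regression gives
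\[
\pi_x(y)\,\EE\big[1+D(x)^4\,\big|\,G(x)=y\big]\le C(1+y^4)e^{-cy^2}\le C.
\]
Hence $\EE z_a(x)\le C\delta a^3\min\{1,a^{-4}\}$. Summing over $a$ proves the first part of \eqref{eq:V}.

For the second part, put $\theta=1/(2p-1)$ and $\alpha=1/(2+\theta)$. If $a\ge\Theta_\alpha$, then $I_a=0$. Otherwise, cut each chord of $B$ parallel to $h$ into at most $C(\Theta_\alpha/a)^{2+\theta}$ intervals, on each of which $D$ oscillates by at most $a/2$. On an interval where $z_a$ is not identically zero, $G$ is monotone with slope at least $a/2$ in absolute value. There the set $\{|G-\tau|\le2\delta a\}$ has length at most $8\delta$. Consequently $I_a\le C\delta a^{-\theta}\Theta_\alpha^3$, and \eqref{eq:holder} gives
\[
\nor{I_a}_{2p}\le Cp^\kappa\delta a^{-\theta}.
\]
We use this bound for $a>1$. For $a\le1$ we interpolate it with $\EE I_a\le C\delta a^3$. Since $1/p=\theta+(1-\theta)/(2p)$,
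\[
\nor{I_a}_p\le(\EE I_a)^\theta\nor{I_a}_{2p}^{1-\theta}\le Cp^\kappa\delta a^{2\theta}.
\]
Both geometric series in $a$ sum to at most $C/\theta\le Cp$, which proves \eqref{eq:V}.

By \eqref{eq:kink}, \eqref{eq:V} and Minkowski's inequality, the two required bounds hold for $u$ on any ball. They pass to $X=\chi u$ because
\[
\Delta_h^2(\chi u)=\chi\,\Delta_h^2u+2\,\Delta_h\chi\;\Delta_hu(\cdot+h)+\Delta_h^2\chi\;u(\cdot+2h),
\]
and the last two terms are $O(\sqrt p\,|h|^2)$ in $L^p(\PP)$.

Finally, a bounded continuous map on $\R^d$ whose second differences are $O(|h|^{3/2})$ is of class $C^{1,1/2}$, with a corresponding norm bound \cite[Chapter V, \S4]{Ste}. This extends to Hilbert space valued maps by testing against unit vectors. We apply it to $x\mapsto X(x)\in L^2(\PP)$. Since $\chi$ is arbitrary, \eqref{eq:iso} gives the induction hypothesis for $\ell+1$. \qed

\section{Finite input sets}\label{sec:finite}

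We prove Theorem~\ref{thm:finite}. Let $\X$ have $k$ points. All fields and kernels are restricted to $\X$, so that $f_i^{(\ell)}\in\R^k$ and $K^{(\ell)}\in\R^{k\times k}$. For matrices we abbreviate $\nor\cdot=\nor\cdot_{S_2}$. With $\mathbf1=(1,\dots,1)\in\R^k$, define
\[
\Upsilon(z)=\sigma(z)\otimes\sigma(z)+\mathbf1\otimes\mathbf1,\qquad A^{(1)}=K^{(1)},\qquad A^{(\ell+1)}=\frac1{n_\ell}\sum_{i=1}^{n_\ell}\Upsilon(f_i^{(\ell)}).
\]
Given $A^{(\ell)}$, the vectors $f_i^{(\ell)}$ are independent with law $\mathcal N(A^{(\ell)})$. Let $\Phi(A)$ be the mean of $\Upsilon$ under $\mathcal N(A)$, so that $K^{(\ell+1)}=\Phi(K^{(\ell)})$.

\medskip\noindent\emph{The ranges are nested.} Let $V_\ell$ be the range of $K^{(\ell)}$. We claim that the range of $A^{(\ell)}$ lies in $V_\ell$ almost surely. This is trivial for $\ell=1$; suppose that it holds for $\ell$. If $v\perp V_{\ell+1}$, the continuous nonnegative function $z\mapsto\ang{v,\Upsilon(z)v}$ has mean zero under $\mathcal N(K^{(\ell)})$. It therefore vanishes on the support of this law, which is $V_\ell$. As $f_i^{(\ell)}\in V_\ell$ almost surely, we get $A^{(\ell+1)}v=0$, proving the claim.

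\medskip\noindent\emph{Moments of the covariance.} We may thus regard $A^{(\ell)}$ and $K=K^{(\ell)}$ as operators on $V_\ell$, where $K$ is invertible. Differentiating the Gaussian density on $V_\ell$ shows that $\Phi$ is smooth near $K$. Also $\nor{\Phi(A)}\le C(1+\nor A)$. Hence, for every positive semidefinite $A$ on $V_\ell$,
\begin{gather*}
\nor{\Phi(A)-\Phi(K)}\le C\nor{A-K},\\
\nor{\Phi(A)-\Phi(K)-\Phi'(K)(A-K)}\le C\nor{A-K}^2.
\end{gather*}
Conditionally on $A^{(\ell)}$, the matrix $A^{(\ell+1)}$ is an average of i.i.d.\ terms with mean $\Phi(A^{(\ell)})$. So \eqref{eq:ros} gives
\[
\tn{A^{(\ell+1)}-\Phi(A^{(\ell)})}_4\le Cn_\ell^{-1/2}\big(1+\tn{A^{(\ell)}}_4\big).
\]
Induction on $\ell$, using first the Lipschitz bound and then the Taylor bound on $\Phi$, yields
\begin{equation}\label{eq:mom}
\tn{A^{(\ell)}-K^{(\ell)}}_4\le C\sqrt\varepsilon,\qquad\big\|\EE A^{(\ell)}-K^{(\ell)}\big\|\le C\varepsilon.
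\end{equation}

\medskip\noindent\emph{The output layer.} After a fixed linear change of coordinates on $V_L$, we may assume that $K^{(L)}=\Id$ and $A^{(L)}=\Id+\Xi$. Let $Z=(Z_j)_{j\le n_L}$ consist of independent standard Gaussian vectors in $V_L$, independent of $\Xi$. The output has the law of $Z^\Xi=(\sqrt{\Id+\Xi}\,Z_j)_j$. Since $\|\sqrt{\Id+\Xi}-\Id\|\le\nor\Xi$, we already have $\W_2^2(Z^\Xi,Z)\le Cn_L\varepsilon$.

For the other bound, let $\Xi_0=\Xi$ if $\nor\Xi\le1/(2\sqrt{n_L})$, and $\Xi_0=0$ otherwise. By \eqref{eq:mom},
\begin{gather*}
\W_2^2(Z^\Xi,Z^{\Xi_0})\le4n_L^2\,\EE\nor\Xi^4\le Cn_L^2\varepsilon^2,\\
\nor{\EE\Xi_0}\le\nor{\EE\Xi}+2\sqrt{n_L}\,\EE\nor\Xi^2\le C\sqrt{n_L}\,\varepsilon.
\end{gather*}
Let $\varrho$ be the density of $Z^{\Xi_0}$ with respect to the law of $Z$, and let $\Xi_0'$ be an independent copy of $\Xi_0$. A Gaussian integration gives
\[
\EE[\varrho(Z)^2]=\EE\det(\Id-\Xi_0\Xi_0')^{-n_L/2}=\EE\exp\Big(\frac{n_L}2\sum_{j\ge1}\frac{\tr\big((\Xi_0\Xi_0')^j\big)}j\Big).
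\]
Put $y=\nor{\Xi_0}\nor{\Xi_0'}\le1/(4n_L)$. The $j$-th trace is at most $y^j$ in absolute value, so the exponential is at most $1+\frac{n_L}2\tr(\Xi_0\Xi_0')+2n_L^2y^2$. By \eqref{eq:tal},
\[
\W_2^2(Z^{\Xi_0},Z)\le n_L\nor{\EE\Xi_0}^2+4n_L^2\big(\EE\nor\Xi^2\big)^2\le Cn_L^2\varepsilon^2.
\]
The triangle inequality concludes the proof. \qed

\begin{remark}\label{rem:output}
Take ReLU, $L=2$ and one input. Then $f^{(2)}$ has the law of $\sqrt A\,Z$, where $A=A^{(2)}$ is a scalar with mean $K=K^{(2)}$ and $Z$ is standard Gaussian in $\R^{n_2}$. The central limit theorem and Fatou's lemma give $\Var\sqrt A\ge c/n_1$. Moreover
\[
\Var|f^{(2)}|=\Var|G^{(2)}|+(\EE|Z|)^2\Var\sqrt A,
\]
with $\Var|G^{(2)}|\le K$ and $(\EE|Z|)^2\ge n_2/2$. The distance $\W_2$ dominates the difference between the standard deviations of the two norms. It is therefore at least $c\min\{n_2/n_1,\sqrt{n_2/n_1}\}$, which matches Theorem~\ref{thm:finite}.
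\end{remark}

\section{Sharpness of the rates}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. Here $d=n_0$, and $\ang{\cdot,\cdot}$ is the scalar product of $L^2(Q)$. The cost of a coupling is a sum over the $n_L$ output coordinates. It thus suffices to bound from below $\omega=\W_{2,L^2}(f,G)$, where $f=f_1^{(L)}$ and $G=G_1^{(L)}$. The idea is that certain coefficients of $f$ owe a fixed part of their variance to a rare event, which is impossible for Gaussian variables.

\begin{lemma}\label{lem:test}
Let $(\psi_u)_{u\in U}$ be a family in $L^2(Q)$ and $\nu$ a measure on $U$ such that $\int\ang{g,\psi_u}^2d\nu\le\beta^2\nor g_{L^2}^2$ for all $g$. Let $\mathcal E_u$ be events determined by the network parameters, measurably in $u$, with $\PP(\mathcal E_u)\le\epsilon$. Then
\[
\beta\omega\ge\Big(\int\EE\big[\ang{f,\psi_u}^2\mathbf1_{\mathcal E_u}\big]d\nu\Big)^{1/2}-(3\epsilon)^{1/4}\Big(\int\EE\ang{G,\psi_u}^2d\nu\Big)^{1/2}.
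\]
\end{lemma}

\begin{proof}
Extend any coupling of $f$ and $G$ by sampling the parameters conditionally on $f$. By Cauchy--Schwarz and Gaussianity, $\EE[\ang{G,\psi_u}^2\mathbf1_{\mathcal E_u}]\le\sqrt{3\epsilon}\,\EE\ang{G,\psi_u}^2$. Now write $f=G+(f-G)$ and use the triangle inequality in $L^2(\nu\otimes\PP)$.
\end{proof}

Let $X(x)=\sigma(w\cdot x+b)$ be the output of one neuron of the first hidden layer. In each application we specify events $\mathcal B_u$ for $(w,b)$, and $\mathcal E_u$ is the event that at least one of the $n_1$ neurons satisfies $\mathcal B_u$. Then $\PP(\mathcal E_u)\le n_1\PP(\mathcal B_u)$, and conditioning on the first layer gives
\begin{equation}\label{eq:two}
\EE\big[\ang{f_1^{(2)},\psi_u}^2\mathbf1_{\mathcal E_u}\big]\ge\EE\big[\ang{X,\psi_u}^2\mathbf1_{\mathcal B_u}\big].
\end{equation}

\subsection{ReLU networks of any depth}
For $\ell\ge2$, the field $f_1^{(\ell)}=\sigma(f_1^{(\ell)})-\sigma(-f_1^{(\ell)})$ has a symmetric law given the first layer, and the coordinates of $f^{(\ell)}$ are conditionally exchangeable. Hence
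\[
\EE\big[\ang{f_1^{(\ell+1)},\psi_u}^2\mathbf1_{\mathcal E_u}\big]\ge\EE\big[\ang{\sigma(f_1^{(\ell)}),\psi_u}^2\mathbf1_{\mathcal E_u}\big]\ge\tfrac14\EE\big[\ang{f_1^{(\ell)},\psi_u}^2\mathbf1_{\mathcal E_u}\big].
\]
So \eqref{eq:two} holds for $f$ in place of $f_1^{(2)}$, up to a factor $4^{2-L}$, whatever the widths.

Our test functions are ridgelets in the sense of Cand\`es \cite{Can}. Let $\eta_0\ne0$ be the $d$-th derivative of a function in $C_c^\infty(\R)$, and put
\[
\eta(y)=\eta_0(y+1)-2\eta_0(y)+\eta_0(y-1),\qquad\Psi(y)=\int(z-y)^+\eta(z)\,dz.
\]
Since $\Psi''=\eta\ne0$, after translating $\eta_0$ we may assume that $\Psi(0)\ne0$. Write $x=(x_1,x')$. Let $U$ be the ball $|u|\le1/(4d)$ of points $u=(v,t)\in\R^{d-1}\times\R$, with Lebesgue measure. For large $N$ define
\[
\psi_u(x)=\eta\big(N(x_1-v\cdot x'-t)\big)\qquad(x\in Q),
\]
and define $\psi_u^0$ in the same way from $\eta_0$. Both vanish for $|x_1|\ge1/2$.

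Extend $g\in L^2(Q)$ by zero. The Fourier transform of $t\mapsto\ang{g,\psi_{(v,t)}}$, $t\in\R$, has modulus $N^{-1}|\hat\eta(\tau/N)|\,|\hat g(\tau,-\tau v)|$. Note that $|\hat\eta(\tau)|^2\le C|\tau|^{d-1}$. Plancherel's identity and the substitution $\xi'=-\tau v$ therefore give
\begin{equation}\label{eq:bessel}
\int_U\ang{g,\psi_u}^2du\le\frac C{N^2}\int\frac{|\hat\eta(\tau/N)|^2}{|\tau|^{d-1}}|\hat g(\tau,\xi')|^2\,d\tau\,d\xi'\le CN^{-d-1}\nor g_{L^2}^2.
\end{equation}
The same holds for $\psi_u^0$. With $h=e_1/N$ we have $\ang{G,\psi_u}=\ang{\Delta_h^2G(\cdot-h),\psi_u^0}$. By Lemma~\ref{lem:reg} and \eqref{eq:iso},
\begin{equation}\label{eq:Gup}
\int_U\EE\ang{G,\psi_u}^2du\le CN^{-d-1}N^{-3}.
\end{equation}

Write $w\cdot x+b=w_1(x_1-\tilde v\cdot x'-\tilde t)$ and $\tilde u=(\tilde v,\tilde t)$. Let
\[
\mathcal B_u=\{1\le w_1\le2,\ |\tilde u-u|\le c_0/N\},
\]
with $c_0$ a small constant. The pair $(w_1,\tilde u)$ has a continuous positive density on $\{w_1>0\}$, so $\PP(\mathcal B_u)\asymp N^{-d}$ uniformly on $U$. For $w_1>0$, integration in $x_1$ gives
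\[
\ang{X,\psi_u}=\frac{w_1}{N^2}\int_{[-1,1]^{d-1}}\Psi\big(N(\tilde u-u)\cdot(x',1)\big)\,dx'.
\]
As $\Psi(0)\neq0$, we have $|\ang{X,\psi_u}|\ge cN^{-2}$ on $\mathcal B_u$. Thus $\EE[\ang{f,\psi_u}^2\mathbf1_{\mathcal E_u}]\ge cN^{-d-4}$. Lemma~\ref{lem:test}, with \eqref{eq:bessel} and \eqref{eq:Gup}, now yields
\[
\omega\ge\big(c-C(n_1N^{-d})^{1/4}\big)N^{-3/2}.
\]
Taking $N$ equal to a large constant times $n_1^{1/d}$ proves the first part of the theorem.

\subsection{The exponent $s/d$}
From now on $L=2$. The case $s=3/2$ is covered by ReLU, so let $s$ be an integer. For an integer $N\ge1$ take $\sigma(z)=N^{-s}\cos(Nz)$, which has $[\sigma]_s\le s+1$. Let $\psi_u(x)=\cos(\pi u\cdot x)$ for $u\in\{1,\dots,N\}^d$, with counting measure. These functions are orthogonal to each other and to the constants. Hence $\beta\le C$ and
\[
\sum_u\EE\ang{G,\psi_u}^2=\sum_u\EE\ang{X,\psi_u}^2\le CN^{-2s}.
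\]
For a small constant $c_0$, the event
\[
\mathcal B_u=\{|Nw-\pi u|\le c_0,\ \operatorname{dist}(Nb,2\pi\Z)\le c_0\}
\]
has probability $\asymp N^{-d}$, and on it $\ang{X,\psi_u}\ge cN^{-s}$. By \eqref{eq:two} and Lemma~\ref{lem:test}, we get $\omega\ge(c-C(n_1N^{-d})^{1/4})N^{-s}$. Choosing $N$ as before, rounded up, gives $\omega\ge cn_1^{-s/d}$.

\subsection{The exponent $1/2$}
Let $m=\lceil s\rceil$. Fix a nondecreasing function $\phi$ that equals $(z^+)^m$ for $z\le1$, is smooth on $(0,\infty)$, and is constant for $z\ge2$. Put
\[
Y=\max_{x\in Q}(w\cdot x+b)=b+|w|_1,\qquad|w|_1=\sum_i|w_i|.
\]
Choose $t$ with $\PP(Y>t)=1/(48n_1)$, and take $\sigma=\phi(\cdot-t)$. Then $[\sigma]_s\le C$.

Let $(\psi_u)$ be an orthonormal basis of the functions with mean zero on $Q$, and let $\mathcal B_u=\{Y>t\}$ for every $u$. Outside $\mathcal E_u$ the network is constant on $Q$. Both integrals in Lemma~\ref{lem:test} are therefore equal to $\EE\|X-\bar X\|_{L^2}^2$, where $\bar X$ is the average of $X$ on $Q$. With $\epsilon=1/48$ we obtain
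\[
\omega^2\ge\tfrac14\,\EE\|X-\bar X\|_{L^2}^2.
\]

Put $\Lambda=\log n_1$. The standard Gaussian density at $y+1/\Lambda$ is at least $e^{-2}$ times its value at $y$, whenever $y\le\Lambda$ and $\Lambda\ge1$. So, for large $n_1$,
\[
\PP(Y>t+1/\Lambda)\ge e^{-2}\big(\PP(Y>t)-\PP(b>\Lambda)\big)\ge c/n_1.
\]
Clearly $\PP(|w|_1>\Lambda)=o(1/n_1)$. Also $\PP(b>t)=o(1/n_1)$, because $t\to\infty$ and $\PP(b>t-1)\,\PP(|w|_1>1)\le\PP(Y>t)$. Hence the event
\[
\{Y>t+1/\Lambda,\ b\le t,\ |w|_1\le\Lambda\}
\]
has probability at least $c/n_1$. On this event $X$ vanishes on the half of $Q$ where $w\cdot x\le0$, while $X\ge(2\Lambda)^{-m}$ on a cube of side $1/(2\Lambda^2)$ at a maximizing corner of $Q$. Thus $\|X-\bar X\|_{L^2}^2\ge c\Lambda^{-2m-2d}$ there, and
\[
\omega\ge c\,n_1^{-1/2}(\log n_1)^{-m-d}.
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
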